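\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PoU}{\textsc{PoU}}

\begin{document}

\title{Team--maxmin equilibrium in random Gaussian games:\\ sharp value, structure, and algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the worst case, the Team--maxmin equilibrium is \textsf{NP}--hard to compute and much less profitable than correlated play. Experiments suggest that random games behave far better, and we study this phenomenon rigorously. We consider a fixed number $n\ge3$ of players ($n-1$ teammates and one adversary), $m\to\infty$ actions per player, and i.i.d.\ payoffs with mean $\mu$ and variance $\sigma^2$. All our results hold with high probability. For Gaussian payoffs, we prove that the Team--maxmin value is
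\[
\mu+(1+o(1))\max\Big\{1,\frac{\sqrt{n-2}}{2}\Big\}\frac{\pi\sigma\sqrt{2\ln m}}{m}.
\]
The two branches reflect a change in optimal play. In Gaussian games with $n\ge7$, exactly one teammate randomizes, and polynomially many linear programs find an \emph{exact} equilibrium. With $n\le5$, at least two teammates must randomize, and with $n\le6$, two linear programs obtain a $1-o(1)$ fraction of the optimal excess over $\mu$. For every sub--Gaussian payoff law with $\mu>0$, including the uniform law of the standard benchmark, we also show that the Price of Uncorrelation is $1+(1+o(1))\frac{\sigma}{\mu}\sqrt{2(n-2)\ln m/m}$.
\end{abstract}

\section{Introduction}

Agents with a common payoff can often agree on a plan against an opponent, but must then draw their actions independently. The best they can do is described by the Team--maxmin equilibrium of von Stengel and Koller~\cite{vsk}. Its usefulness depends on two questions: how much the team loses by not correlating, and whether the optimal plan can be computed.

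In the worst case, both answers are discouraging. Basilico, Celli, De Nittis, and Gatti~\cite{bcdg} introduced the Price of Uncorrelation (\PoU), the ratio between the values of the team with and without correlation. They proved that it can reach $m^{n-2}$ with $n$ players and $m$ actions each. Computing the value is \textsf{NP}--hard already with three players, even up to an inverse--polynomial error~\cite{borgs,hansen}. Approximate Nash equilibria of these games can be found efficiently~\cite{akp}, but they need not be optimal for the team.

The experiments in~\cite{bcdg}, on random games generated by GAMUT~\cite{gamut}, gave a different picture. The \PoU{} was small, and with three players it appeared to converge to about $1.15$. Methods based on linear programming did well and improved as $m$ grew, which the authors tentatively attributed to small supports. We know of no theorem explaining these observations.

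Random zero--sum games are understood much better with two players. The subject goes back to Cover~\cite{cover}, and was later studied by replica calculations~\cite{be} and rigorous bounds~\cite{jonasson}. Recently, Cosson and Massouli\'e~\cite{cm} proved that the value of a Gaussian $m\times m$ game fluctuates on the scale $1/m$. Zhou~\cite{zhou} then obtained a central limit theorem on the scale $\pi\sigma/(2m)$ for symmetric payoff laws, with supports of size about $m/2$. These results concern a single linear program. A team instead maximizes a non--concave function over a continuum of dependent linear programs. For random bimatrix games, equilibria are easy to find because small supports suffice~\cite{bvv}. We will see that the mechanism in team games is different.

\medskip\noindent
\textbf{Original contributions} We fix $n\ge3$, let $m\to\infty$, and draw the payoffs independently from a common law. We obtain three results, each holding with high probability. First, for every sub--Gaussian law with positive mean, we show that the \PoU{} tends to $1$ and we find its exact first--order rate. Second, for Gaussian payoffs, we determine the excess of the Team--maxmin value over the mean payoff, including its leading constant. This is our main result, and it reveals a transition in the size of the team. Teams of two to five members all earn asymptotically the same excess. Teams of at most four members need at least two of them to randomize, whereas in teams of six or more \emph{all members but one play pure strategies}. Third, again for Gaussian payoffs, we give algorithms based on linear programming that are exact for $n\ge7$ and obtain an asymptotically optimal excess for $n\le6$. All proofs are in the Appendices.

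\section{Preliminaries}

Players $1,\dots,n-1$ form the team and player $n$ is the adversary. Each player has actions $[m]=\{1,\dots,m\}$, and $\Delta$ is the set of distributions on $[m]$. The team receives $U_T(a_1,\dots,a_n)$ and the adversary receives its opposite. Extending $U_T$ to mixed strategies, the \emph{Team--maxmin value} is
\[
v_M=\max_{x_1,\dots,x_{n-1}\in\Delta}\ \min_{a_n\in[m]}U_T(x_1,\dots,x_{n-1},a_n).
\]
A maximizer is a \emph{Team--maxmin profile}. Every such profile can be completed to a Nash equilibrium, the Team--maxmin equilibrium, by a suitable strategy of the adversary~\cite{vsk}. The conditions on that strategy are linear, so one linear program finds it.

The \emph{Correlated--team maxmin value} $v_C$ is defined in the same way, except that the team may use any distribution on $[m]^{n-1}$. Following~\cite{bcdg}, $\PoU=v_C/v_M$.

\begin{definition}
In a \emph{random game}, $U_T=\mu+\sigma G$, where $\sigma>0$ and the $m^n$ entries of $G$ are i.i.d.\ and sub--Gaussian, with mean $0$ and variance $1$. The game is \emph{Gaussian} if these entries are standard normal.
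\end{definition}

The quantities $n\ge3$, $\mu$, $\sigma$ and the law of the entries are fixed while $m\to\infty$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$. A team playing uniformly at random already secures $\mu-o(1)$. We therefore measure a team profile by its \emph{advantage}, the payoff it guarantees minus $\mu$.

\begin{definition}
A team profile is \emph{solo} if at most one of its strategies is not pure.
\end{definition}

We write $\val(A)=\max_{x\in\Delta}\min_{y\in\Delta}x^\top Ay$ for the value of a matrix game. Since payoffs are real numbers, we measure algorithms by the number of linear programs they solve.

\section{Team--maxmin and Correlated--team maxmin equilibria of random games}

We begin with the efficiency of uncorrelated play, for which Gaussian payoffs are not needed.

\begin{theorem}\label{thm:pou}
In a random game, w.h.p.,
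\[
v_C=\mu+(1+o(1))\,\sigma\sqrt{\frac{2(n-2)\ln m}{m}}
\qquad\text{and}\qquad |v_M-\mu|=O(m^{-1/2}).
\]
Hence, if $\mu>0$, then w.h.p.\ $\PoU=1+(1+o(1))\frac{\sigma}{\mu}\sqrt{2(n-2)\ln m/m}$.
\end{theorem}

For payoffs uniform on $[0,1]$ we have $\sigma/\mu=1/\sqrt3$. With $n=3$, and ignoring the $o(1)$ term, the formula gives $1.16$ at $m=130$ and $1.025$ at $m=10^4$. The level $1.15$ observed in~\cite{bcdg} is thus consistent with the sizes tested there, but it is not the limit.

The bound on $v_M$ in Theorem~\ref{thm:pou} is coarse. For Gaussian games we can replace it with the exact asymptotics.

\begin{theorem}\label{thm:value}
In a Gaussian game, w.h.p.,
\[
v_M=\mu+(1+o(1))\max\Big\{1,\frac{\sqrt{n-2}}{2}\Big\}\frac{\pi\sigma\sqrt{2\ln m}}{m}.
\]
\end{theorem}

In Gaussian games, correlation therefore multiplies the advantage by
\[
\frac{v_C-\mu}{v_M-\mu}=(1+o(1))\min\{\sqrt{n-2},\,2\}\frac{\sqrt m}{\pi}.
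\]
The \PoU{} is close to $1$ only because both values are close to $\mu$. Almost all of the gain available from strategic play requires correlation.

The two branches in Theorem~\ref{thm:value} correspond to different kinds of equilibrium.

\begin{theorem}\label{thm:structure}
In a Gaussian game, the following hold w.h.p.
\begin{enumerate}
\item If $n\ge7$, then in every Team--maxmin profile $n-2$ teammates play pure strategies and the remaining one randomizes over $(\frac12+o(1))m$ actions.
\item If $n\le5$, then in every Team--maxmin profile at least two teammates randomize.
\end{enumerate}
\end{theorem}

Here is an informal explanation, in units of $\pi\sigma\sqrt{2\ln m}/m$. Fixing the actions of $n-2$ teammates leaves a matrix game whose value has standard deviation about $\pi\sigma/(2m)$. The best of these $m^{n-2}$ games gives an advantage of $\sqrt{n-2}/2$ units. The optimal strategies of such a game have squared Euclidean norm about $\pi/m$. Against them, the payoff from a new action of one of the fixed teammates has standard deviation about $\pi\sigma/m$, which is twice as large. The best new action is thus worth one unit. Mixing it in should be profitable when $\sqrt{n-2}/2<1$, and unprofitable when the inequality is reversed.

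The difficulty is to turn this local comparison into a global one, since a strategy may have probabilities on many scales. We use an operation that we call \emph{shaving}: subtract a small constant from all positive probabilities of $n-2$ teammates, and renormalize. We show that, w.h.p., shaving improves every non--pure profile of sufficiently high value, up to a small charge for the actions it removes. A separate argument handles profiles extremely close to pure ones.

\section{Algorithms for Gaussian games}

We describe one algorithm for each branch of Theorem~\ref{thm:value}.

\subsubsection*{Enumeration of solo profiles}

Algorithm~\ref{alg:solo} finds the best solo profile. It solves $(n-1)m^{n-2}$ matrix games of size $m\times m$, while the input has $m^n$ entries.

\begin{algorithm}[ht]
\caption{\texttt{SoloEnumeration}}\label{alg:solo}
\begin{algorithmic}[1]
\ForAll{teammates $i$ and pure profiles $a\in[m]^{n-2}$ of the other teammates}
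\State solve the matrix game between $i$ and the adversary induced by $a$
\EndFor
\State \textbf{return} the team profile with the largest value found
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:solo}
In a Gaussian game, w.h.p., Algorithm~\ref{alg:solo} returns a profile with advantage
\[
(1+o(1))\frac{\sqrt{n-2}}2\cdot\frac{\pi\sigma\sqrt{2\ln m}}m .
\]
If $n\ge7$, then w.h.p.\ this is an exact Team--maxmin profile.
\end{theorem}

With three players, the best solo profile obtains only half of the optimal advantage.

\subsubsection*{Two linear programs}

Algorithm~\ref{alg:two} solves one matrix game, lets player~1 mix the best replies to its solution, and solves again. The initial action keeps a vanishing probability $\beta$, so the replies determine almost all of the payoff. Yet $\beta$ is much larger than the Euclidean norm of the other probabilities. The solution of the matrix game therefore hardly moves, and the replies remain good.

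\begin{algorithm}[ht]
\caption{\texttt{TwoLP}}\label{alg:two}
\begin{algorithmic}[1]
\State let players $2,\dots,n-2$ (if any) play action $1$
\State $A_k\gets$ the matrix game between players $n-1$ and $n$ when player $1$ plays $k\in[m]$
\State $(x,y)\gets$ optimal strategies of $A_1$
\State $\ell\gets\lceil\ln m\rceil$, \ $\beta\gets\ell^{-1/4}$
\State $R\gets$ the $\ell$ actions $k\ne1$ with the largest $x^\top A_ky$
\State $x_1\gets$ probability $\beta$ on action $1$ and $(1-\beta)/\ell$ on each action in $R$
\State $x_{n-1}\gets$ an optimal row strategy of $\sum_kx_1(k)A_k$
\State \textbf{return} the resulting team profile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
In a Gaussian game, w.h.p., Algorithm~\ref{alg:two} returns a profile with advantage at least $(1-o(1))\pi\sigma\sqrt{2\ln m}/m$. If $n\le6$, this is a $1-o(1)$ fraction of $v_M-\mu$.
\end{theorem}

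\section{Conclusions}

For Gaussian games with a fixed number of players, we determined the optimal advantage of the team to first order and showed that linear programming attains it. With six or more teammates, the problem reduces exactly, w.h.p., to a polynomial number of matrix games.

Some questions remain open. We do not know whether Theorems~\ref{thm:value}--\ref{thm:two} extend to other payoff laws, since our proofs use rotation invariance. For $n=6$ we know the asymptotic value, but not whether the equilibrium is solo. For $n\le6$ we do not know whether an exact equilibrium can be found efficiently. Finally, our results are asymptotic and give no error bounds at practical sizes.

\appendix
\section*{Appendices}

We take $\mu=0$ and $\sigma=1$, since the values transform affinely and the algorithms are unaffected. We regard $G$ also as an $n$--linear form, and set
\[
d=n-2,\qquad \tau=\sqrt{2\ln m}.
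\]
The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices and tensors), $\hat z=z/\|z\|$, and $z_+$ is the coordinatewise positive part. The positive constants $C,c$ may change from line to line. They may depend on $n$, on the payoff law and on fixed parameters, but never on $m$, which is always assumed large. A \emph{standard matrix} is an $m\times m$ matrix with i.i.d.\ standard normal entries.

We use two standard facts about nets.
\begin{itemize}
\item[(N1)] W.h.p., $|G(z_1,\dots,z_n)|\le C\sqrt m$ for all unit vectors $z_i$. This follows from a union bound over $\frac1{2n}$--nets of the sphere. Since the adversary can play uniformly, a team profile then guarantees at most $C\prod_{i<n}\|x_i\|$.
\item[(N2)] Let $\Sigma_\alpha$ be the set of unit vectors $z$ with $\|z\|_1\le\alpha\sqrt m$. For all $\delta,c>0$ there is $\alpha>0$ such that $\Sigma_\alpha$ contains a $\delta$--net of size at most $e^{cm}$. Indeed, keeping the $k=\lceil16\alpha^2m/\delta^2\rceil$ largest coordinates moves $z$ by at most $\|z\|_1/\sqrt k\le\delta/4$, so $\binom mk(C/\delta)^k$ points suffice. This is the usual argument for compressible vectors~\cite{rv}.
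\end{itemize}

\section{Proof of Theorem~\ref{thm:pou}}

Let $W$ be centered, with variance $\omega^2>0$ and $\E W^4\le C\omega^4$. H\"older's inequality gives $\E W_+=\E|W|/2\ge c\omega$. By the Paley--Zygmund inequality, applied also to $-W$,
\begin{equation}\label{eq:pz}
\Pr(W\ge c\omega)\ge c,\qquad \Pr(W\le-c\omega)\ge c.
\end{equation}
This holds uniformly over all nonzero linear combinations of i.i.d.\ centered variables with bounded kurtosis.

\medskip\noindent\emph{Team--maxmin value.}
Uniform play guarantees at least $-C\tau m^{-(n-1)/2}\ge-C/\sqrt m$ w.h.p. For the upper bound, fix unit vectors $z_1,\dots,z_{n-1}$. The vector $G(z_1,\dots,z_{n-1},\cdot)$ has independent coordinates of variance $1$. By~\eqref{eq:pz}, its negative part has norm at least $c\sqrt m$ with probability $1-e^{-cm}$. By (N1) and (N2), there is $\alpha>0$ such that w.h.p.\ this vector has a negative coordinate for all $z_1,\dots,z_{n-1}\in\Sigma_\alpha$. Hence, in any profile with a positive guarantee, some teammate has $1/\|x_i\|=\|\hat x_i\|_1>\alpha\sqrt m$. By (N1), $v_M\le C/(\alpha\sqrt m)$.

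\medskip\noindent\emph{Lower bound on $v_C$.}
Each of the $m^{d+1}$ joint actions $a$ of the team gives a payoff vector $g_a\in\R^m$. These vectors are i.i.d., and $v_C=\min_{y\in\Delta}\max_a g_a\cdot y$. Fix $\varepsilon\in(0,1)$, and put $\theta=(1-\varepsilon)\tau\sqrt{d/m}$ and $H_y=\{g:g\cdot y\ge\theta\}$.

Let $P$ be the law of $g_a$, and let $Q$ be obtained by exponentially tilting each coordinate to have mean $\theta$. The tilting parameter is $(1+o(1))\theta$, and the tilted law has bounded kurtosis. By~\eqref{eq:pz}, $Q(H_y)\ge c$ for every $y\in\Delta$. Under $Q$, the variable $\ln(dQ/dP)$ has mean $(1+o(1))m\theta^2/2$ and variance $O(\ln m)$. Chebyshev's inequality then gives, uniformly in $y$,
\[
P(H_y)\ge \tfrac c2\,e^{-(1+o(1))m\theta^2/2}\ge p:=m^{-d(1-\varepsilon)}.
\]
Half--spaces of $\R^m$ have VC dimension $m+1$. By the $\varepsilon$--net theorem~\cite{hw}, $C(m/p)\ln(1/p)$ independent samples meet w.h.p.\ every half--space of probability at least $p$. We have $m^{d+1}$ samples, which is more. Thus $v_C\ge\theta$ w.h.p.

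\medskip\noindent\emph{Upper bound on $v_C$.}
Now put $\theta=(1+\varepsilon)\tau\sqrt{d/m}$, and let $r_a$ be the average coordinate of $g_a$. The Chernoff bound gives $\Pr(r_a>\theta)\le m^{-d(1+\varepsilon)}$. Define $z_a=g_a-r_a\one$ if $r_a>\theta$ and $\|g_a\|_\infty\le\ln m$, and $z_a=0$ otherwise. Let $z=\sum_az_a$.

The coordinates of $z_a$ are exchangeable and sum to zero, so they are centered. Each coordinate of $z$ is therefore a sum of independent centered terms bounded by $2\ln m$, with total variance at most $4m^{1-\varepsilon}\ln^2m$. By Bernstein's inequality, $\|z\|_\infty\le m^{1/2-\varepsilon/4}$ w.h.p. Since $g_a$ is independent of $z-z_a$, w.h.p.\ all $a$ satisfy
\[
|g_a\cdot(z-z_a)|\le C\tau\|z-z_a\|=o(m).
\]
For a suitable constant $K$, w.h.p.\ all $a$ also satisfy $|r_a|\le K\theta$, $\|g_a\|_\infty\le\ln m$ and $\|g_a\|^2-mr_a^2\ge m/2$.

Let $y=(\one-2K\theta z)/m$. It belongs to $\Delta$, because $z\cdot\one=0$ and $\theta\|z\|_\infty\to0$. If $r_a\le\theta$, then $g_a\cdot y\le\theta+o(\theta)$. If $r_a>\theta$, then $g_a\cdot y\le r_a-K\theta+o(\theta)\le o(\theta)$. Hence $v_C\le(1+o(1))\theta$.

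Since $\varepsilon$ is arbitrary, the formula for $v_C$ follows. The formula for the \PoU{} follows by restoring $\mu$ and $\sigma$. \hfill$\Box$

\section{Gaussian matrix games}

From now on, payoffs are Gaussian. In this appendix, $A$ is a standard matrix and $Z=\frac{2m}{\pi}\val(A)$. We first show that optimal strategies have a predictable norm and are stable. As in~\cite{cm}, the tool is Gordon's comparison inequality.

\begin{lemma}\label{lem:stable}
For every $\varepsilon>0$ there are $\delta,c>0$ such that the following holds with probability at least $1-e^{-cm}$. Whenever $\|B-A\|_{\rm op}\le\delta\sqrt m$, every optimal strategy $z$ of either player in $B$ satisfies $\big|m\|z\|^2/\pi-1\big|\le\varepsilon$, and lies within distance $\varepsilon/\sqrt m$ of every optimal strategy of the same player in $A$.
\end{lemma}

\begin{proof}
Gordon's inequality~\cite{gordon} gives, for compact sets $\mathcal X,\mathcal Y$ of unit vectors, a continuous function $\psi$ and a standard normal vector $g$,
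\[
\E\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big(\psi(y)-x^\top Ay\big)\ge \E\max_{y\in\mathcal Y}\big(\psi(y)+g\cdot y\big)-\E\max_{x\in\mathcal X}g\cdot x .
\]
Let $\mathcal Y$ consist of the nonnegative unit vectors, let $\psi(y)=\theta\,\one\cdot y$ with $\theta\ge0$, and put $f_\theta(x)=\|(\theta\one-A^\top x)_+\|$. We obtain
\[
\E\min_{\mathcal X}f_\theta\ge\Big(\sqrt{\E(\theta+g_1)_+^2}-o(1)\Big)\sqrt m-\E\max_{x\in\mathcal X}g\cdot x .
\]
The square root equals $1/\sqrt2$ for $\theta=0$ and is larger for $\theta>0$. The minimum is a $1$--Lipschitz function of $A$. Gaussian concentration thus yields the following statements, each with probability $1-e^{-cm}$.
\begin{itemize}
\item[(i)] For each $\theta>0$ there is $\beta(\theta)>0$ with $f_\theta\ge\beta(\theta)\sqrt m$ on $\mathcal Y$. Here we use $\E\max_{\mathcal Y}g\cdot x\le\sqrt{m/2}$.
\item[(ii)] For each $\gamma\in(0,0.1)$ there is $\beta'>0$ with $f_0\ge\beta'\sqrt m$ on $\mathcal X=\{x\in\mathcal Y:\ |\|x\|_1\sqrt{\pi/m}-1|\ge\gamma\}$. Indeed, w.h.p.\ $g_+/\|g_+\|$ has $\ell_1$ norm $(1+o(1))\sqrt{m/\pi}$, so its distance from $\mathcal X$ is at least $\gamma/2$. Hence $\E\max_{\mathcal X}g\cdot x\le(1-\gamma^2/8+o(1))\sqrt{m/2}$.
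\end{itemize}
Fix $\gamma$, and take $\theta=\beta'/8$ and $0<\delta<\min\{\beta(\theta),\beta'/4\}$. Assume (i) and (ii) for both $A$ and $-A^\top$.

Call $x\in\Delta$ \emph{regular} if $|\sqrt{\pi/m}/\|x\|-1|<\gamma$. A regular $x$ has $\|x\|\le2/\sqrt m$. By (ii), $x$ is regular whenever $f_0(\hat x)<\beta'\sqrt m$. Since $\|x\|\ge1/\sqrt m$ on $\Delta$, every point of the convex set $\mathcal K=\{x\in\Delta:f_0(x)<\beta'\}$ is regular. The parallelogram law, applied to two points and their midpoint, shows that $\mathcal K$ has diameter at most $C\sqrt{\gamma/m}$, with $C$ absolute.

Let $x$ be an optimal row strategy of $B$, so that $B^\top\hat x\ge(\val(B)/\|x\|)\one$. Suppose that $\val(B)\ge0$. Then $f_0(\hat x)\le\delta\sqrt m$, so $x$ is regular. Also $\val(B)<\theta\|x\|$, since otherwise $f_\theta(\hat x)\le\delta\sqrt m$, contrary to (i). Applying the same reasoning to $-B^\top$ when $\val(B)\le0$, we get $|\val(B)|\le2\theta/\sqrt m$ in all cases.

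Consequently $f_0(\hat x)\le(2\theta+\delta)\sqrt m<\beta'\sqrt m/2$. Thus $x$ is regular and $f_0(x)=\|x\|f_0(\hat x)<\beta'$, that is, $x\in\mathcal K$. This applies in particular to $B=A$. The column player is symmetric, and it remains to choose $\gamma$ small.
\end{proof}

The convergence of $Z$ to a standard normal is proved in~\cite{zhou}. We need accuracy at polynomially small probabilities, so we derive a local version from an exact formula. Related formulas, counting equilibria support by support, appear in~\cite{mb,roberts}. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{lemma}\label{lem:density}
For every fixed $K$, the density of $Z$ is $(1+o(1))\varphi(z)$ uniformly for $|z|\le K\tau$. The probability that $|Z|\le K\tau$ and the size of the optimal supports differs from $m/2$ by more than $m^{0.8}$ is at most $\exp(-m^{0.6})$.
\end{lemma}

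\begin{proof}
\emph{Exact formula.} Almost surely the optimal strategies are unique, their supports have a common size $s$, and the corresponding $s\times s$ submatrix $M$ is invertible~\cite[Proposition~2.1]{cm}. Up to null events, given sets of $s$ rows and $s$ columns are the supports exactly when two conditions hold.

First, $M=vJ+D$, where $J$ is the all--ones matrix, $D$ has rank $s-1$, and $p^\top D=0$ and $Dq=0$ for positive unit vectors $p,q$. This representation is unique, as $v=\val(M)$. With $a=\|p\|_1$ and $b=\|q\|_1$, the strategies are $p/a$ and $q/b$. Second, no other row or column is a profitable deviation. Given $M$, this has probability $(\Phi(vb)\Phi(-va))^{m-s}$.

Change variables from $M$ to $(v,p,q,D)$, where $D\in p^\perp\otimes q^\perp$ is viewed as a square matrix of order $s-1$. The $p\otimes q$ component of $\mathrm{d}M$ is $ab\,\mathrm{d}v$. Apart from terms in $\mathrm{d}v$, its $p\otimes q^\perp$ and $p^\perp\otimes q$ components are $-\mathrm{d}p^\top D$ and $-D\,\mathrm{d}q$, and the remaining component is the free variation of $D$. The Jacobian is therefore $ab\,(\det D)^2$.

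The projection of $vJ$ on $p^\perp\otimes q^\perp$ has rank at most one and squared norm $r^2=v^2(s-a^2)(s-b^2)$. The rest of $vJ$ has squared norm $v^2(sa^2+sb^2-a^2b^2)$. A Gaussian matrix of order $s-1$, shifted by a rank--one matrix of norm $r$, has expected squared determinant $(s-1)!+r^2(s-2)!$. To see this, rotate the shift into one entry and expand along its row. Finally, the positive part of the sphere has area $\omega_s=2^{1-s}\pi^{s/2}/\Gamma(s/2)$, and the duplication formula gives
\[
\omega_s^2\,(s-1)!\,(2\pi)^{-(2s-1)/2}=2\chi_s4^{-s},\qquad \chi_s=\frac{\sqrt2\,\Gamma(\frac{s+1}2)}{\Gamma(\frac s2)}\sim\sqrt s .
\]
After integrating out $D$, the density of $\val(A)$ at $v$ is
\begin{equation}\label{eq:density}
\sum_{s=1}^m2\chi_s\binom ms^2 4^{-m}\,\E I_s,
\end{equation}
where
\[
I_s=ab\Big(1+\frac{r^2}{s-1}\Big)e^{-v^2(sa^2+sb^2-a^2b^2)/2}\big(4\Phi(vb)\Phi(-va)\big)^{m-s}.
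\]
Here $a,b$ are independent copies of $\|g\|_1/\|g\|$, with $g$ standard normal in $\R^s$. For $s=1$ the fraction is read as $0$.

\medskip\noindent\emph{Asymptotics.}
Write $v=w/m$ with $|w|=O(\tau)$, and let $\kappa=\sqrt{2/\pi}$. Since $a,b\le\sqrt s$, we have $I_s\le\exp(O(\tau\sqrt m))$. If $|s-m/2|>m^{0.8}$, then $\binom ms^24^{-m}\le\exp(-4m^{0.6})$. These terms are negligible, and the second assertion follows.

For the other $s$, the expansion $\ln(2\Phi(z))=\kappa z-\kappa^2z^2/2+O(|z|^3)$ gives
\[
I_s=(1+o(1))\,ab\,e^{Q+\lambda(b-a)},
\]
where $\lambda=\kappa v(m-s)=O(\tau)$ and
\[
Q=-\tfrac{v^2}2\big(sa^2+sb^2-a^2b^2+\kappa^2(m-s)(a^2+b^2)\big)\le0 .
\]
Put $T_1=s^{-1/2}\sum_i(|g_i|-\kappa)$ and $T_2=s^{-1/2}\sum_i(g_i^2-1)$, so that $a=(\kappa\sqrt s+T_1)(1+T_2/\sqrt s)^{-1/2}$. Considering separately $|T_2|\le\sqrt s/2$ and its complement, we see that $|a-\kappa\sqrt s|\le C(|T_1|+|T_2|)$ always. Since $T_1,T_2$ are normalized sums of i.i.d.\ subexponential variables, $\E e^{C\tau(|T_1|+|T_2|)}\le m^{O(1)}$. Also, the event $|T_1|+|T_2|>m^{0.1}$ has probability at most $\exp(-cm^{0.2})$. By Cauchy--Schwarz, this event and its analogue for $b$ contribute less than any inverse power of $m$ to the expectations considered here.

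Outside these events, $a=\kappa\sqrt s+W+O(m^{-0.3})$ with $W=T_1-\kappa T_2/2$, and likewise for $b$. In particular $a^2,b^2=m/\pi+O(m^{0.8})$, and
\[
Q=-\frac{w^2}2\Big(\frac1\pi+\frac1{\pi^2}\Big)+o(1).
\]
The variable $W$ is a normalized i.i.d.\ sum with variance $\operatorname{Var}(|g_1|-\kappa g_1^2/2)=1-3/\pi$. Hence $\E e^{\pm\lambda W}=(1+o(1))e^{\lambda^2(1-3/\pi)/2}$. Since $\lambda^2=w^2/(2\pi)+o(1)$,
\[
\E I_s=(1+o(1))\frac m\pi\exp\Big(-\frac{w^2}2\Big(\frac1\pi+\frac1{\pi^2}\Big)+\frac{w^2}{2\pi}\Big(1-\frac3\pi\Big)\Big)=(1+o(1))\frac m\pi e^{-2w^2/\pi^2}.
\]
For these $s$ we have $2\chi_s\sim\sqrt{2m}$, and $\sum_s\binom ms^24^{-m}\sim(\pi m)^{-1/2}$. Thus~\eqref{eq:density} equals $(1+o(1))\frac{2m}\pi\varphi(2w/\pi)$, as required.
\end{proof}

Fix $\varepsilon\in(0,1)$ and put $L=(1+\varepsilon)\pi/m$. Let $\mathcal G$ be the set of matrices in which every optimal strategy of either player has squared norm at most $L$. By Lemma~\ref{lem:stable}, $\Pr(A\notin\mathcal G)\le e^{-cm}$.

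\begin{lemma}\label{lem:F}
There is a $1$--Lipschitz, positively homogeneous function $F$ on $\R^{m\times m}$ that equals $\val/L$ on $\mathcal G$ and satisfies $\E e^{\lambda F(A)}\le e^{\lambda^2/2}$ for all $\lambda$. Moreover, for every fixed $K>0$,
\begin{align}
\Pr(A\notin\mathcal G\text{ or }|Z|>K\tau)&\le e^{-cm}+2m^{-K^2/16},\label{eq:tail}\\
\E e^{\lambda F(A)}&\le2e^{\lambda^2/8}\qquad\text{for }|\lambda|\le K\tau.\label{eq:mgf}
\end{align}
\end{lemma}

\begin{proof}
Let $B,B'\in\mathcal G$, let $x$ be an optimal row strategy of $B$, and let $y'$ be an optimal column strategy of $B'$. Then
\[
\val(B)-\val(B')\le x^\top(B-B')y'\le L\|B-B'\|.
\]
So the McShane extension $F_0(B)=\inf_{B'\in\mathcal G}\{\val(B')/L+\|B-B'\|\}$ is $1$--Lipschitz and equals $\val/L$ on $\mathcal G$. It is positively homogeneous because $\mathcal G$ is invariant under positive scaling. The map $B\mapsto-B^\top$ preserves $\mathcal G$ and negates the value. Hence $F(B)=(F_0(B)-F_0(-B^\top))/2$ has the same three properties, and $\E F(A)=0$.

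Gaussian concentration gives the bound $e^{\lambda^2/2}$. It also gives~\eqref{eq:tail}, since $F(A)=Z/(2+2\varepsilon)$ on $\mathcal G$. For~\eqref{eq:mgf}, the event $\{A\in\mathcal G,\ |Z|\le9K\tau\}$ contributes at most $(1+o(1))e^{\lambda^2/8}$, by Lemma~\ref{lem:density}. By Cauchy--Schwarz and~\eqref{eq:tail}, its complement contributes at most $m^{2K^2}(e^{-cm}+2m^{-81K^2/16})^{1/2}=o(1)$.
\end{proof}

\section{The shaving argument}

For a pure profile $a\in[m]^d$ of players $1,\dots,d$, let $G_a$ be the matrix game left to players $n-1$ and $n$. For a tensor $u\in\R^{[m]^d}$, put
\[
G(u)=\sum_au_aG_a,\qquad X(u)=F(G(u)).
\]
The matrix $G(u)$ is $\|u\|$ times a standard matrix, and orthogonal tensors give independent matrices. For $x=(x_1,\dots,x_d)\in\Delta^d$, write $u(x)=x_1\otimes\dots\otimes x_d$ and $X(x)=X(u(x))$. We identify pure profiles with basis tensors and set $V=\max_aX(a)$.

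\begin{proposition}\label{prop:main}
Fix $t>\max\{1,\sqrt{(d+1)/5}\}$. W.h.p., every non--pure $x\in\Delta^d$ satisfies $X(x)<\max\{V,t\tau\}$.
\end{proposition}

Fix $t_0,t_1$ with $\max\{1,\sqrt{(d+1)/5}\}<t_0<t_1<t$, and set
\[
\Lambda=\ln^2m,\qquad\rho_0=m^{-2n-7},\qquad s(x)=\sum_{i\le d}|\operatorname{supp}x_i|,\qquad \rho(x)=\sum_{i\le d}(1-\|x_i\|_\infty).
\]
Thus $x$ is pure exactly when $\rho(x)=0$. For $S=(S_1,\dots,S_d)$ with $S_i\supseteq\operatorname{supp}x_i$, put $|S|=\sum_i|S_i|$ and define the \emph{shaving direction}
\[
\zeta(x,S)=(4-d)\,u(x)+\sum_{i\le d}x_1\otimes\dots\otimes x_{i-1}\otimes\one_{S_i}\otimes x_{i+1}\otimes\dots\otimes x_d .
\]

The next lemma is a variant of the Maurey--Pisier argument~\cite{pisier} and of Schechtman's increment bound~\cite{sch}. It separates the radial part of an increment, where~\eqref{eq:mgf} saves a factor $4$ in the variance.

\begin{lemma}\label{lem:incr}
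Fix tensors $u,\zeta$ and $h>0$. Put $Y=(X(u)-X(u-h\zeta))/h$, $u_r=u-r\zeta$ and $b_r=\langle\zeta,\hat u_r\rangle$. For every $\theta$,
\[
\E e^{\theta Y}\le\frac1h\int_0^h\E\big[e^{\theta b_rF(A)}\big]\,e^{\theta^2(\|\zeta\|^2-b_r^2)/2}\,\mathrm{d}r\le e^{\theta^2\|\zeta\|^2/2}.
\]
\end{lemma}

\begin{proof}
We may assume $\zeta\ne0$, so that $u_r=0$ for at most one $r$. By the theorems of Rademacher and Fubini, almost surely $F$ is differentiable at $G(u_r)$ for almost every $r$. Then $Y$ is the average over $r\in[0,h]$ of $\langle\nabla F(G(u_r)),G(\zeta)\rangle$.

Write $\zeta=b_r\hat u_r+\zeta^\perp$ and $A=G(\hat u_r)$. By homogeneity and Euler's identity, the integrand equals $b_rF(A)+\langle\nabla F(A),G(\zeta^\perp)\rangle$. Given $A$, the last term is a centered normal with variance at most $\|\zeta\|^2-b_r^2$. Jensen's inequality and Lemma~\ref{lem:F} give the two bounds.
\end{proof}

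We record a uniform consequence. Let $\mathcal U_s$ be the set of tensors $\lambda u(x)-h\zeta(x,S)$ with $\lambda\in[0,2]$, $h\in[0,1]$ and $|S|\le s$. W.h.p.,
\begin{equation}\label{eq:crude}
|X(u)-X(u')|\le C\tau\sqrt s\,\|u-u'\|+\rho_0^2\qquad\text{for all }s\le dm\text{ and }u,u'\in\mathcal U_s .
\end{equation}
Indeed, $\mathcal U_s$ has a net of radius $\rho_0^2m^{-n}/4$ and size $m^{O(s)}$. Lemma~\ref{lem:incr} and a union bound give~\eqref{eq:crude}, without the additive term, for all pairs of net points. W.h.p.\ all entries of $G$ are at most $\ln m$ in absolute value. Then $X$ is $m^n$--Lipschitz, and the bound extends to $\mathcal U_s$.

\begin{lemma}\label{lem:shave}
There are constants $\eta,K>0$ such that the following holds w.h.p. For every $x\in\Delta^d$ with $\rho(x)\ge\rho_0$ and $X(x)\ge t_1\tau$, there is $\tilde x\in\Delta^d$ with $s(\tilde x)\le s(x)$, $(1-2/\Lambda)\rho(x)\le\rho(\tilde x)\le\rho(x)$, and
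\[
X(\tilde x)-X(x)\ge\frac{\tau\rho(x)}{\Lambda}\Big(\eta-K\ln\frac{s(x)}{s(\tilde x)}\Big).
\]
\end{lemma}

\begin{proof}
A \emph{scale} is a number $\varrho=2^k\rho_0\le d$, with $k\ge0$ an integer. There are $O(\ln m)$ scales. Given a scale $\varrho$, sets $S$ with $s=|S|\ge d+1$, and $x$ supported in $S$, put
\[
h=\frac{\varrho}{\Lambda s},\qquad \nu=s+4-d,\qquad Y(x)=\frac{X(u)-X(u-h\zeta)}h,
\]
where $u=u(x)$ and $\zeta=\zeta(x,S)$. Note that $hs\le d/\Lambda\to0$ and that
\begin{equation}\label{eq:ratio}
s/\nu\le\max\{1,(d+1)/5\}<t_0^2 .
\end{equation}
All estimates below are uniform in $x$, $S$ and $\varrho$.

\medskip\noindent\emph{Step 1: a single profile.}
Let $p_i=\|x_i\|^{-2}\in[1,|S_i|]$. The vector $\one_{S_i}-p_ix_i$ is orthogonal to $x_i$ and has squared norm $|S_i|-p_i$. Hence $\zeta=\alpha u+w$, where $w\perp u$ and
\[
\alpha=4+\sum_i(p_i-1)\ge4,\qquad \|w\|^2=\sum_i(|S_i|-p_i)\prod_{k\ne i}p_k^{-1}\le\nu-\alpha .
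\]
Since $\|u\|^{-2}=\prod_ip_i\ge\alpha-3$, the radial part $b_0=\alpha\|u\|$ satisfies
\[
b_0^2\le\frac{\alpha^2}{\alpha-3}\le\min\{4\alpha,\ \alpha+12\}.
\]
Therefore
\begin{equation}\label{eq:var}
\tfrac14b_0^2+\|w\|^2\le\nu,\qquad\|\zeta\|^2\le\nu+12 .
\end{equation}
Apply Lemma~\ref{lem:incr} with $\theta=t_0\tau$. The second inequality in~\eqref{eq:var} gives
\[
\Pr(Y(x)\ge t_0\tau\nu)\le m^{-t_0^2(\nu-12)}.
\]
As $t_0>1$, there are constants $s_0$ and $\gamma>0$ for which this is at most $m^{-(1+\gamma)s}$ whenever $s>s_0$.

For $s\le s_0$, both $\|\zeta\|$ and $1/\|u\|$ are bounded and $h\to0$, so $b_r=b_0+o(1)$ for $r\in[0,h]$. Now~\eqref{eq:mgf} and the first inequality in~\eqref{eq:var} give $\E e^{\theta Y(x)}\le2e^{\theta^2(\nu+o(1))/2}$. The probability is then at most $m^{-t_0^2\nu+o(1)}$. By~\eqref{eq:ratio}, after decreasing $\gamma$ we have, for every $s\ge d+1$,
\begin{equation}\label{eq:one}
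\Pr(Y(x)\ge t_0\tau\nu)\le m^{-(1+\gamma)s}.
\end{equation}

\medskip\noindent\emph{Step 2: all profiles.}
Given $\varrho$, $S$ and marked actions $a_i\in S_i$, call $x'$ a \emph{grid point} if it is supported in $S$ and its probabilities on unmarked actions are multiples of $h/\Lambda$ with total at most $2\varrho$. Since $2\varrho/(h/\Lambda)=2\Lambda^2s$, there are at most $(9\Lambda^2)^s$ grid points. For a given $s$, there are at most $(2m)^s$ choices of $S$ and marks, because $k\binom mk\le m^k$. The total count is $m^{(1+o(1))s}$. By~\eqref{eq:one}, w.h.p.\ every grid point, for every $s$, satisfies $Y(x')<t_0\tau\nu$. Assume this event and~\eqref{eq:crude}.

Let $x$ be as in the statement. Let $S$ consist of its supports, mark a most likely action $a_i$ of each $x_i$, and choose the scale with $\varrho\le\rho(x)<2\varrho$. For each player, round the partial sums of the unmarked probabilities down to multiples of $h/\Lambda$, and give the remainder to $a_i$. This produces a grid point $x'$ that differs from $x$ by at most $h/\Lambda$ in each coordinate. Replacing $x$ by $x'$ moves both $u$ and $u-h\zeta$ by at most $Ch\sqrt s/\Lambda$. By~\eqref{eq:crude},
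\begin{equation}\label{eq:Y}
Y(x)\le t_0\tau\nu+O(\tau s/\Lambda).
\end{equation}

\medskip\noindent\emph{Step 3: shaving.}
Put $y_i=(x_i-h\one_{S_i})_+$ and $\tilde x_i=y_i/\|y_i\|_1$. This is well defined, since $x_i(a_i)\ge1/s>h$. Let $j=s-s(\tilde x)$ be the number of actions removed. Coordinatewise $y_i\le(1-h/x_i(a_i))x_i$, so
\[
1-h|S_i|\le\|y_i\|_1\le1-h/x_i(a_i)\le1-h .
\]
It follows that $x_i(a_i)\le\tilde x_i(a_i)\le x_i(a_i)+2h|S_i|$. As $a_i$ remains a most likely action, the bounds on $\rho(\tilde x)$ follow.

The vector $y_i$ differs from $x_i-h\one_{S_i}$ only on removed actions, and there by at most $h$. Define $N=(1+(d-4)h)\prod_i\|y_i\|_1$, so that $Nu(\tilde x)=(1+(d-4)h)\,y_1\otimes\dots\otimes y_d$. We have $\frac12\le N\le e^{-4h}\le1$. Expanding the products gives
\[
\|Nu(\tilde x)-(u-h\zeta)\|\le C(h\sqrt j+h^2s),\qquad 1-N\ge h\nu-C(hj+h^2s^2).
\]
By homogeneity, \eqref{eq:crude} and~\eqref{eq:Y},
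\[
NX(\tilde x)\ge X(x)-h\tau\big(t_0\nu+C\sqrt{js}+o(s)\big).
\]
Subtract $NX(x)$ and use $(1-N)X(x)\ge(1-N)t_1\tau$ to get
\[
N\big(X(\tilde x)-X(x)\big)\ge h\tau\big((t_1-t_0)\nu-C\sqrt{js}-o(s)\big)\ge h\tau(cs-Cj).
\]
The last step uses~\eqref{eq:ratio} and the AM--GM inequality. The lemma follows from $N\in[\frac12,1]$, $hs\in[\frac{\rho(x)}{2\Lambda},\frac{\rho(x)}\Lambda]$ and $j/s\le\ln(s/(s-j))$.
\end{proof}

It remains to treat the profiles that are too close to pure ones for this net argument.

\begin{lemma}\label{lem:near}
There is a constant $\eta'>0$ such that, w.h.p., every $x\in\Delta^d$ with $0<\rho(x)\le2\rho_0$ and $X(x)\ge t_1\tau$ satisfies $X(x)\le V-\eta'\tau\rho(x)$.
\end{lemma}

\begin{proof}
Let $(z_a,y_a)$ be the optimal row and column strategies of $G_a$. Call $a'$ a \emph{neighbor} of $a$ if they differ in exactly one coordinate, and put $W_{a,a'}=z_a^\top G_{a'}y_a/L$. We first establish three events that hold w.h.p.

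(a) All entries of $G$ are at most $\ln m$ in absolute value, and every matrix within operator distance $1$ of some $G_a$ belongs to $\mathcal G$. The second part follows from Lemma~\ref{lem:stable}.

(b) If $X(a)\ge t_0\tau$, then $W_{a,a'}<t_0\tau$ for all neighbors $a'$. Indeed, $\Pr(X(a)\ge t_0\tau)\le2m^{-4t_0^2}$ by~\eqref{eq:mgf}. Given $G_a\in\mathcal G$, the variable $W_{a,a'}$ is a centered normal with variance at most $1$. The expected number of violating pairs with $G_a\in\mathcal G$ is thus at most $2d\,m^{d+1-5t_0^2}=o(1)$.

(c) Put $\delta=m^{-n-3}$. For every $a$, each row strategy $z$ that guarantees at least $\val(G_a)-\delta^2$ in $G_a$ satisfies $\|z-z_a\|_1\le2m^{-2}$. To prove this, fix $a$ and a row $k$, and let $f(r)$ be the value after adding $r$ to all entries of row $k$:
\[
f(r)=\max_{z\in\Delta}\Big\{\min_l(G_a^\top z)_l+r\,z(k)\Big\}.
\]
This function is convex, with slopes in $[0,1]$. Let $D_+=(f(\delta)-f(0))/\delta$ and $D_-=(f(0)-f(-\delta))/\delta$. Every $z$ as above, including $z_a$, satisfies $D_--\delta\le z(k)\le D_++\delta$. Now $D_+$ is $D_-$ evaluated at the matrix with row $k$ shifted by $\delta$, and this shift changes the law of $G_a$ by at most $\delta\sqrt m$ in total variation. So the nonnegative variable $D_+-D_-$ has mean at most $\delta\sqrt m$. By Markov's inequality, w.h.p.\ $D_+-D_-\le m^{-3}$ for all $m^{n-1}$ pairs $(a,k)$, which proves (c).

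Assume (a)--(c), take $x$ as in the statement, and write $\rho=\rho(x)$. Let $a$ be its most likely pure profile, and write $u(x)=q\,a+\omega$, where $\omega\ge0$ vanishes at $a$. Then $\|\omega\|_1=1-q=(1+o(1))\rho$, and $\omega$ has mass at most $\rho^2$ outside the neighbors of $a$.

The matrix $G(u(x))/q$ differs from $G_a$ by at most $3\rho_0\ln m$ in each entry. It therefore belongs to $\mathcal G$, and any optimal row strategy $z$ of it satisfies the hypothesis of (c). Letting the adversary play $y_a$, we obtain
\[
X(x)\le\frac{z^\top G(u(x))\,y_a}{L}\le qX(a)+(1-q)\Big(\max_{a'}W_{a,a'}+o(1)\Big),
\]
where the maximum is over neighbors. Since $X$ is $m^n$--Lipschitz, $X(a)\ge t_1\tau-o(1)$, and so (b) applies. Thus $X(x)-X(a)\le-(1-o(1))(t_1-t_0)\tau\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Assume the events of Lemmas~\ref{lem:shave} and~\ref{lem:near}, and let $V'=\max\{V,t\tau\}$. On the compact set $\{x\in\Delta^d:\rho(x)\ge\rho_0\}$, define
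\[
H(x)=\frac{X(x)-V'}{\tau\rho(x)},\qquad\Psi(x)=H(x)-\frac{2K}\Lambda\ln s(x),
\]
with $K$ from Lemma~\ref{lem:shave}. Support size is lower semicontinuous, so $\Psi$ attains its maximum at some $x$.

Suppose that some non--pure profile has $X\ge V'$. By Lemma~\ref{lem:near}, it has $\rho>2\rho_0$, so it lies in the domain of $\Psi$. Hence
\[
H(x)\ge\Psi(x)\ge-\frac{2K}\Lambda\ln(dm)=-o(1).
\]
In particular $X(x)\ge t_1\tau$. Moreover $\rho(x)>2\rho_0$, since otherwise Lemma~\ref{lem:near} would give $H(x)\le-\eta'$. The profile $\tilde x$ of Lemma~\ref{lem:shave} therefore lies in the domain of $\Psi$.

Put $l=\ln(s(x)/s(\tilde x))\ge0$. Since $1\le\rho(x)/\rho(\tilde x)\le1+3/\Lambda\le2$ and $H(x)\ge-o(1)$,
\[
H(\tilde x)\ge\frac{\rho(x)}{\rho(\tilde x)}\Big(H(x)+\frac{\eta-Kl}\Lambda\Big)\ge H(x)+\frac{\eta-o(1)-2Kl}\Lambda .
\]
Thus $\Psi(\tilde x)\ge\Psi(x)+(\eta-o(1))/\Lambda>\Psi(x)$, a contradiction.
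\end{proof}

\section{Proofs of Theorems~\ref{thm:value}--\ref{thm:two}}

\noindent\emph{The value of Algorithm~\ref{alg:solo}.}
The $m^d$ matrices $G_a$ are independent and standard. Fix $\gamma\in(0,1)$. By Lemma~\ref{lem:density} and~\eqref{eq:tail} with $K$ large,
\[
\Pr\big(Z\ge(1\pm\gamma)\sqrt d\,\tau\big)=m^{-d(1\pm\gamma)^2+o(1)}.
\]
Hence, w.h.p., $\max_a\val(G_a)=(1+o(1))\frac{\sqrt d}2\frac{\pi\tau}m$. The same holds for each of the $n-1$ choices of the randomizing teammate. The best value $v_S$ of a solo profile therefore satisfies, w.h.p.,
\begin{equation}\label{eq:solo}
v_S=(1+o(1))\frac{\sqrt d}2\cdot\frac{\pi\tau}m .
\end{equation}
This is the first assertion of Theorem~\ref{thm:solo}. By Lemma~\ref{lem:density}, \eqref{eq:tail} and a union bound, w.h.p.\ the optimal supports in all these $(n-1)m^d$ games have size $m/2+O(m^{0.8})$.

\medskip\noindent\emph{The value of Algorithm~\ref{alg:two}.}
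Given $A_1$, the scores $\xi_k=\hat x^\top A_k\hat y$, for $k\ne1$, are independent standard normals. They are also independent of the residuals $A_k-\xi_k\hat x\hat y^\top$. The average $\bar\xi$ of the $\ell=\lceil\ln m\rceil$ largest scores is $(1+o(1))\tau$ w.h.p. Let $\xi$ be a further independent standard normal. Then
\[
B=\ell^{-1/2}\sum_{k\in R}\big(A_k-\xi_k\hat x\hat y^\top\big)+\xi\,\hat x\hat y^\top
\]
is a standard matrix independent of $A_1$. The last game solved by the algorithm is $M=M_0+\lambda\hat x\hat y^\top$, where
\[
M_0=\beta A_1+(1-\beta)\ell^{-1/2}B,\qquad\lambda=(1-\beta)(\bar\xi-\ell^{-1/2}\xi)=(1+o(1))\tau\quad\text{w.h.p.}
\]
The matrix $M_0$ is a standard matrix multiplied by a number in $(0,1]$. By Lemma~\ref{lem:density}, $|\val(M_0)|=o(\tau/m)$ w.h.p.

W.h.p., both $M_0/\beta$ and $M/\beta$ are within operator distance $O(\ell^{-1/4}\sqrt m+\ell^{1/4}\tau)=o(\sqrt m)$ of $A_1$. Let $x'$ be an optimal row strategy of $M_0$, and $y'$ an optimal column strategy of $M$. By Lemma~\ref{lem:stable}, applied with $\varepsilon$ arbitrarily small, both $x'\cdot\hat x$ and $y'\cdot\hat y$ are $(1+o(1))\sqrt{\pi/m}$ w.h.p. Therefore
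\begin{equation}\label{eq:two}
v_M\ge\val(M)\ge x'^\top My'\ge\val(M_0)+\lambda(x'\cdot\hat x)(y'\cdot\hat y)=(1+o(1))\frac{\pi\tau}m .
\end{equation}
This is the first assertion of Theorem~\ref{thm:two}.

\medskip\noindent\emph{Team--maxmin profiles.}
Fix $\varepsilon\in(0,1)$ and $t>\max\{1,\sqrt{(d+1)/5}\}$. We claim that, w.h.p.,
\begin{equation}\label{eq:dich}
\text{every Team--maxmin profile is solo,}\quad\text{or}\quad v_M<(1+\varepsilon)\,t\,\frac{\pi\tau}m .
\end{equation}
Let $\delta,c$ be given by Lemma~\ref{lem:stable}, and let $C$ be the constant in (N1). By (N2), for some $\alpha>0$ the set $\Sigma_\alpha$ has a $\delta/(dC)$--net of size at most $e^{cm/(2d)}$. W.h.p., the conclusion of Lemma~\ref{lem:stable} holds for the standard matrix $G(z_1\otimes\dots\otimes z_d)$ simultaneously for all net points $z_1,\dots,z_d$. By (N1), moving every factor to a nearest net point changes such a matrix by at most $\delta\sqrt m$ in operator norm. Hence, w.h.p.,
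\begin{equation}\label{eq:good}
G(z_1\otimes\dots\otimes z_d)\in\mathcal G\qquad\text{for all }z_1,\dots,z_d\in\Sigma_\alpha .
\end{equation}
Assume (N1), \eqref{eq:solo}, \eqref{eq:good} and the event of Proposition~\ref{prop:main} for every ordering of the teammates.

Take any Team--maxmin profile, order the teammates so that $x_{n-1}$ has the smallest norm, and let $x=(x_1,\dots,x_d)$. For each $i\le d$, \eqref{eq:solo} and (N1) give
\[
\tau/m\le v_S\le v_M\le C\|x_i\|\,\|x_{n-1}\|\le C\|x_i\|^2 .
\]
Thus $\|\hat x_i\|_1\le\sqrt{Cm/\tau}\le\alpha\sqrt m$. By~\eqref{eq:good} and scaling, $G(u(x))\in\mathcal G$. Every $G_a$ belongs to $\mathcal G$ as well, again by~\eqref{eq:good}. Therefore
\[
LX(x)=\val(G(u(x)))=v_M\ge\max_a\val(G_a)=LV .
\]
By Proposition~\ref{prop:main}, either $x$ is pure or $X(x)<t\tau$. This proves~\eqref{eq:dich}.

\medskip\noindent\emph{Case 1: $n\ge7$.}
Here $d\ge5$, so $1<(d+1)/5<d/4$. We can thus choose $t$ and $\varepsilon$ with $(1+\varepsilon)t<\sqrt d/2$. By~\eqref{eq:solo}, the second alternative in~\eqref{eq:dich} fails w.h.p. So every Team--maxmin profile is solo, $v_M=v_S$, and Algorithm~\ref{alg:solo} is exact. The randomizing teammate plays optimally in one of the enumerated games, and so uses $m/2+O(m^{0.8})$ actions. This proves Theorem~\ref{thm:value} for $n\ge7$, the first part of Theorem~\ref{thm:structure}, and the rest of Theorem~\ref{thm:solo}.

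\medskip\noindent\emph{Case 2: $n\le6$.}
Here $d\le4$, so every $t>1$ is allowed and $\sqrt d/2\le1$. Taking $t-1$ and $\varepsilon$ arbitrarily small in~\eqref{eq:dich}, and using~\eqref{eq:solo}, we get $v_M\le(1+o(1))\pi\tau/m$ w.h.p. This matches~\eqref{eq:two}, which proves Theorem~\ref{thm:value} for $n\le6$ and the rest of Theorem~\ref{thm:two}. Finally, if $n\le5$, then $\sqrt d/2<1$, so $v_S<v_M$ w.h.p. No Team--maxmin profile is then solo, which is the second part of Theorem~\ref{thm:structure}. \hfill$\Box$

\end{document}
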